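\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\CC}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\GG}{\mathcal G}
\newcommand{\Risk}{\mathcal R_n}
\newcommand{\one}{\mathbf 1}

\title{Minimax Operator Learning for Holomorphic Maps on Gaussian Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holomorphic operators between Hilbert spaces can be learned at an algebraic rate when the input coordinates are uniformly distributed. Hoang, Wang and Zech showed that the minimax exponent is then the same under random design and under white noise. We determine how far this extends to Gaussian inputs, a case they left open. The input coordinates have standard deviations $j^{-s}$. The operators are holomorphic on an $\ell^1$-strip (with $s>1$) or an $\ell^2$-strip (with $s>1/2$), have output regularity $t>0$, and have a local envelope that is bounded in $L^q$, $2\le q\le\infty$. For every finite $p\in[2,q]$ we find the logarithmic asymptotics of the minimax $L^p$-risk under white noise, noisy i.i.d.\ samples and exact i.i.d.\ samples. For $p=q=2$, the usual setting of Wiener--Hermite approximation, the white noise risk is algebraic. In contrast, the risk from $n$ i.i.d.\ samples, noisy or not, is $\exp(-(c+o(1))\sqrt{\log n})$ with an explicit constant $c$. The two noisy models have the same $L^2$-exponent if and only if $q\ge4\min\{s-1/2,t\}+2$, and for no finite $q$ are they asymptotically equivalent. Even for bounded operators, exact i.i.d.\ samples cannot improve on the Monte Carlo exponent $1/2$.

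\medskip\noindent\textbf{Keywords:} operator learning, holomorphic operators, Gaussian measures, minimax lower bounds, Wiener--Hermite expansions, Le Cam deficiency
\end{abstract}

\section{Introduction}

Operator learning seeks to recover a nonlinear map $G_0:\X\to\Y$ between separable Hilbert spaces from data. The typical target sends the coefficient of a partial differential equation (PDE) to its solution, and the training coefficients are very often drawn from a Gaussian random field. In the \emph{random design model} one observes
\begin{equation}\label{eq:R}
 X_i\overset{\rm i.i.d.}{\sim}\gamma,\qquad Y_i=G_0(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $\varepsilon_i$ are independent white noises on $\Y$, independent of the design. In the \emph{operator white noise model} of Hoang, Wang and Zech \cite{HWZ} one observes
\begin{equation}\label{eq:W}
 \mathbb Y(G)=\langle G_0,G\rangle_{L^2(\gamma,\Y)}+\sigma n^{-1/2}\,\mathbb W(G),\qquad G\in L^2(\gamma,\Y),
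\end{equation}
where $\mathbb W$ is a white noise on $L^2(\gamma,\Y)$.

Suppose that the coordinates of the input are independent and uniform on $[-j^{-s},j^{-s}]$ with $s>1$, and that $G_0$ is holomorphic with output regularity $t$. By \cite[Theorem~1.1]{HWZ}, the minimax root mean squared error is then
\begin{equation}\label{eq:cube}
 n^{-\frac{\kappa}{2\kappa+1}+o(1)},\qquad \kappa:=\min\{s-1/2,t\},
\end{equation}
in both models. The last section of \cite{HWZ} asks for lower bounds on Gaussian spaces, where strips take the place of Bernstein ellipses. It also asks about $L^p$-losses and about the asymptotic equivalence of the two models. Holomorphy on strips is known to give algebraic approximation rates \cite{DNSZ,MMSZ}, which suggests the following question.

\begin{quote}
Does holomorphy still remove the curse of sample complexity when the inputs are Gaussian, and does the white noise model still predict what can be learned from samples?
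\end{quote}

Under the usual square integrability assumption, both answers are negative. We find the exact rates, and with them the integrability that is needed for \eqref{eq:cube} to survive.

\subsection{Main Results}

\paragraph{Holomorphy classes on Gaussian spaces.}
Let $\gamma$ be the law of $\sum_j j^{-s}y_j\psi_j$, where $(\psi_j)$ is a Riesz basis of $\X$ and the $y_j$ are independent standard normal variables. For $\chi\in\{1,2\}$ let $|h|_\chi$ be the $\ell^\chi$-norm of the coefficients of $h\in\X_\CC$. The class $\GG^{s,t}_q$ consists of the holomorphic operators whose envelope
\[
 G^*(x):=\sup_{|h|_\chi<r}\|G(x+h)\|_{\Y^t_\CC}
\]
satisfies $\|G^*\|_{L^q(\gamma)}\le L$; see Definition~\ref{def:class}. The case $\chi=1$, $q=2$ is the operator form of the holomorphy condition of \cite{DNSZ}. Strips with $\chi=2$ are used in \cite{MMSZ}. The Cameron--Martin inradius of $\{|h|_\chi<r\}$ is
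\begin{equation}\label{eq:w}
 w:=r/\sqrt{\zeta(2s)}\quad\text{if }\chi=1,\qquad w:=r\quad\text{if }\chi=2,
\end{equation}
where $\zeta(2s)=\sum_jj^{-2s}$.

\paragraph{Minimax rates.}
We treat three models, each described by two numbers:
\begin{center}
\begin{tabular}{llcc}
 &model&$\varrho$&$\theta$\\\hline
 (W)&white noise \eqref{eq:W}, fixed $\sigma>0$&$\kappa/(2\kappa+1)$&$(1-2/q)^{-1}$\\
 (R)&noisy samples \eqref{eq:R}, fixed $\sigma>0$&$\kappa/(2\kappa+1)$&$1$\\
 (E)&exact samples \eqref{eq:R}, $\sigma=0$&$s-1/2$&$1$
\end{tabular}
\end{center}
The exponent $\varrho$ governs the bulk of $\gamma$, while $n^{-\theta}$ is the probability of the rarest events on which the data are informative. With the infimum over all estimators in the given model, put
\[
 \Risk:=\inf_{\widehat G_n}\ \sup_{G\in\GG^{s,t}_q}\E_G\|\widehat G_n-G\|_{L^p(\gamma,\Y)} .
\]

\begin{theorem}[Minimax rates on Gaussian spaces]\label{thm:main}
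Let $\chi\in\{1,2\}$, $s>1/\chi$ and $t,r,L>0$. Let $2\le p\le q\le\infty$ with $p<\infty$. In each of the three models, the following holds as $n\to\infty$.
\begin{enumerate}
\item If $p<q$, then $\Risk=n^{-\min\{\varrho,\ \theta(1/p-1/q)\}+o(1)}$.
\item If $p=q$ and $\theta<\infty$, then $\Risk=\exp\big(-(w/p+o(1))\sqrt{2\theta\log n}\,\big)$.
\item In the remaining case, which is model {\rm(W)} with $p=q=2$, we have $\Risk=n^{-\varrho+o(1)}$.
\end{enumerate}
Here $\Y$ is infinite-dimensional. For $\Y=\R$ the same statements hold with $\kappa=s-1/2$.
\end{theorem}

\paragraph{The curse of sample complexity.}
For $p=q=2$ the white noise risk is \eqref{eq:cube}. The risk from samples is $\exp(-(w/2+o(1))\sqrt{2\log n})$, which is slower than every power of $n$, however large $s$, $t$ and $r$ are. For $p=2$ and general $q$, noisy samples attain the rate \eqref{eq:cube} if and only if
\[
 q\ge4\kappa+2 .
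\]

\paragraph{Limits that persist for bounded operators.}
Let $q=\infty$. In both noisy models the $L^p$-exponent is $\kappa/(2\kappa+1)$ up to $p=2+1/\kappa$, and it is $1/p$ beyond. With exact samples the $L^2$-exponent is $\min\{s-1/2,1/2\}$. Thus the faster-than-Monte-Carlo exponents that exact i.i.d.\ samples attain on the cube \cite{ADM} are impossible for Gaussian inputs.

\paragraph{Non-equivalence of the two noisy models.}
For every $q<\infty$, the Le Cam deficiency of (R) with respect to (W) over $\GG^{s,t}_q$ tends to its largest possible value (Theorem~\ref{thm:lecam}). This includes the range in which their $L^2$-exponents agree.

\subsection{Related Literature}

\paragraph{Approximation theory on Gaussian spaces.}
Sparsity of Wiener--Hermite expansions was proved for log-normal diffusion in \cite{HS,BCDM} and for abstract holomorphic maps in \cite{DNSZ}. Spectral and neural operator surrogates on Gaussian spaces are analysed in \cite{MMSZ}. Proposition~\ref{prop:hermite} below is a variant of the weighted derivative method of \cite{BCDM,DNSZ}. We prove it in order to have the precise exponent that we need. It is known that unweighted polynomial least squares behaves badly under Gaussian sampling, and that sampling from another measure repairs it \cite{CM}. Theorem~\ref{thm:main} shows that, when the samples come from $\gamma$, there is an obstruction for every estimator.

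\paragraph{Statistical theory of operator learning.}
The closest work is \cite{HWZ}, whose upper bound under random design goes back to \cite{RWZ}. For exact data on the cube, i.i.d.\ samples are optimal up to logarithms \cite{ADM}. The survey \cite{BFN} discusses these results and asks when the Monte Carlo rate can be beaten. Sub-algebraic lower bounds are known for Lipschitz and finitely differentiable operators \cite{KLM,AMP,Liu}. They are caused by the infinite dimension of the input. The bound in Theorem~\ref{thm:main}(ii) has a different cause, namely the tail of a single Gaussian direction.

\paragraph{Nonparametric statistics.}
A change of the minimax exponent caused by regions of small probability is familiar from the tail zone in density estimation on $\R^d$ \cite{GL}. On compact finite-dimensional domains, regression is asymptotically equivalent to white noise under sufficient smoothness \cite{BL,Reiss}. Our bulk lower bound uses random multilinear forms in the manner of the Kahane--Salem--Zygmund inequality \cite{Kahane}. Our estimator for exact data uses the iterated Monte Carlo projection of \cite{WW,Krieg}.

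\subsection{Notation}

We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$ or $L^p(\gamma,\Y)$. For a set $A$ of positive measure, $\gamma_A:=\gamma(\cdot\mid A)$, and $\|\cdot\|_{p,A}$ is the norm with respect to $\gamma_A$. Constants in $\lesssim$ and $\asymp$ may depend on all fixed parameters. A sequence is $O(n^{-\infty})$ if it decays faster than every power of $n$. The standard normal tail function is $\overline\Phi$, and ${\rm TV}(P,P'):=\sup_E|P(E)-P'(E)|$.

Besides Gaussian concentration and Anderson's inequality \cite{Bog}, we use the following facts.
\begin{itemize}
\item[(F1)] \emph{Isoperimetry} \cite{Borell}. Let $\mathcal K$ be the unit ball of the Cameron--Martin space of $\gamma$. If $C$ is a Borel set with $\gamma(C)=\overline\Phi(u)$ and $v>0$, then every Borel set containing $C+v\mathcal K$ has measure at least $\overline\Phi(u-v)$.
\item[(F2)] \emph{Hypercontractivity} \cite{Bog}. If the Hermite expansion of $f$ has degree at most $m$ and $2\le p<\infty$, then $\|f\|_p\le(p-1)^{m/2}\|f\|_2$.
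\item[(F3)] \emph{Reverse H\"older inequality} \cite{CW}. There is an absolute constant $C_0$ such that $\|f\|_{L^p(\mu)}\le(C_0p)^m\|f\|_{L^2(\mu)}$ for $2\le p<\infty$, every log-concave probability measure $\mu$ on any $\R^N$, and every polynomial $f$ of degree at most $m$.
\item[(F4)] \emph{Gaussian matrices} \cite{DS}. With probability tending to one, all $n$ singular values of an $n\times4n$ standard Gaussian matrix lie in $[\sqrt n/2,4\sqrt n]$.
\end{itemize}
By Minkowski's inequality in $L^{p/2}$, (F2) and (F3) also hold for Hilbert space valued $f$.

\section{A Class of Holomorphic Maps on Gaussian Spaces}\label{sec:class}

\subsection{Definition of $\GG^{s,t}_q$}

Fix Riesz bases $(\psi_j)$ of $\X$ and $(\phi_j)$ of $\Y$. For $x=\sum_jx_j\psi_j\in\X_\CC$ put $|x|_\chi:=\|(x_j)\|_{\ell^\chi}\in[0,\infty]$. As in \cite{HWZ}, the space $\Y^t_\CC$ has the norm
\[
 \Big\|\sum_jc_j\phi_j\Big\|_{\Y^t}^2:=\sum_jj^{2t}|c_j|^2 ,
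\]
so that $\|\cdot\|_\Y\lesssim\|\cdot\|_{\Y^t}$. Let $b_j:=j^{-s}$. Under $\gamma$, the variables $y_j:=x_j/b_j$ are independent and standard normal. Throughout, $\chi\in\{1,2\}$ and $s>1/\chi$.

\begin{definition}\label{def:class}
Let $t,r,L>0$, $q\in[2,\infty]$ and $B_r:=\{h\in\X_\CC:|h|_\chi<r\}$. The class $\GG^{s,t}_q=\GG^{s,t}_q(r,L)$ consists of all $G:\X\to\Y$ such that
\begin{enumerate}
\item $G$ extends to a holomorphic $\Y_\CC$-valued map on an open subset of $\X_\CC$ containing $\X+B_r$;
\item the envelope $G^*(x):=\sup_{h\in B_r}\|G(x+h)\|_{\Y^t}$ satisfies $\|G^*\|_q\le L$.
\end{enumerate}
\end{definition}

The envelope is lower semicontinuous and hence measurable. Our lower bounds use only entire maps, so nothing changes if the open set in (i) is prescribed. The case $\Y=\R$ is covered by keeping only the output index $j=1$ in what follows.

The Cameron--Martin ball is $\mathcal K=\{\sum_jb_jv_j\psi_j:\|v\|_{\ell^2}\le1\}$. By the Cauchy--Schwarz inequality if $\chi=1$, and by $b_j\le1$ if $\chi=2$, the number $w$ in \eqref{eq:w} satisfies
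\begin{equation}\label{eq:inradius}
 v\mathcal K\subset B_r\qquad\text{for }0<v<w .
\end{equation}

\subsection{Approximation Rates}

Let $\mathcal F$ be the set of finitely supported multi-indices. Let $(H_\nu)_{\nu\in\mathcal F}$ be the orthonormal Hermite polynomials in the variables $y_j$, and put $G_\nu:=\int GH_\nu\,d\gamma$. The two results of this subsection are proved in Appendix~\ref{app}.

\begin{proposition}[Global approximation]\label{prop:hermite}
Let $0<\lambda<s-1/2$. There are an enumeration $(\nu_i)_{i\in\N}$ of $\mathcal F$ and a constant $C$, depending only on $\chi,s,r,\lambda$, such that
\[
 \sum_{i\ge1}i^{2\lambda}\|G_{\nu_i}\|_{\Y^t}^2\le CL^2\qquad\text{for all }G\in\GG^{s,t}_2(r,L).
\]
\end{proposition}

Write $\kappa':=\min\{\lambda,t\}$, or $\kappa':=\lambda$ if $\Y=\R$. For $M\in\N$ let
\[
 U_M:={\rm span}\{H_{\nu_i}:i\le M\},\qquad V_M:={\rm span}\{H_{\nu_i}\phi_j:ij\le M\}.
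\]
Then $\dim V_M\le M(1+\log M)$. Let $G^U_M\in U_M\otimes\Y$ and $G^V_M\in V_M$ be the corresponding truncations of the expansion of $G$. Proposition~\ref{prop:hermite} gives
\begin{equation}\label{eq:trunc}
 \|G-G^U_M\|_2\lesssim LM^{-\lambda},\qquad\|G-G^V_M\|_2\lesssim LM^{-\kappa'} .
\end{equation}

For samples, and for $p>2$, we need a local version of \eqref{eq:trunc}. We cover almost all of the mass of $\gamma$ by $n^{o(1)}$ small convex cells. Put
\begin{equation}\label{eq:param}
 T:=\log n,\qquad a:=s-1/\chi,\qquad d:=\lceil T^{1/(1+a)}\rceil,\qquad\eta:=d^{-a/4},
\end{equation}
and write $x_{>d}:=\sum_{j>d}x_j\psi_j$. Tile $\R^d$ by half-open cubes of side $T^{-2}$. For each such cube $Q\subset[-T,T]^d$, the set
\[
 A:=\{x\in\X:(y_1,\dots,y_d)\in Q,\ |x_{>d}|_\chi\le\eta\}
\]
is called a \emph{cell}. We define its height by $h_A:=L\gamma(A)^{-1/q}$.

\begin{lemma}[Local approximation]\label{lem:local}
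Let $0<\lambda<s-1/2$. There are $n^{o(1)}$ cells, and their union has measure $1-O(n^{-\infty})$. For every cell $A$ and $1\le M\le n$ there are a space $U_{A,M}$ of real polynomials and a space $V_{A,M}$ of $\Y$-valued polynomials, of dimensions at most $M$ and $M(1+\log M)$, with the following properties. For each fixed $p\in[2,\infty)$, for large $n$, and uniformly in $A$, $M$ and $G\in\GG^{s,t}_q$:
\begin{enumerate}
\item $\sup_{x\in A}\|G(x)\|_{\Y^t}\le h_A$;
\item $\|v\|_{p,A}\le n^{o(1)}\|v\|_{2,A}$ for every $v$ in $U_{A,M}$, $U_{A,M}\otimes\Y$ or $V_{A,M}$;
\item the orthogonal projections $P^U,P^V$ of $L^2(\gamma_A,\Y)$ onto $U_{A,M}\otimes\Y$ and $V_{A,M}$ satisfy
\[
 \|G-P^UG\|_{p,A}\le n^{o(1)}h_AM^{-\lambda},\qquad\|G-P^VG\|_{p,A}\le n^{o(1)}h_AM^{-\kappa'} .
\]
\end{enumerate}
\end{lemma}

Note that the lemma does not require $p\le q$.

\section{Upper and Lower Bounds on Rare Events}

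We next ask how much of the $L^p$-norm of $G\in\GG^{s,t}_q$ can be carried by an event of small probability. For $p<q$, H\"older's inequality gives essentially the right answer. For $p=q$ it gives nothing, and the answer depends on the width of the strip.

\begin{proposition}[Upper bound]\label{prop:rare}
Let $G\in\GG^{s,t}_q$ and let $E\subset\X$ be a Borel set. For $p\le q$ we have $\|G\one_E\|_p\lesssim L\gamma(E)^{1/p-1/q}$. If $q<\infty$ and $\gamma(E)\le\overline\Phi(R)$, then
\[
 \|G\one_E\|_q\lesssim Le^{-wR/q}.
\]
\end{proposition}

\begin{proof}
The first claim is H\"older's inequality. For the second, fix $z>0$ and $0<v<w$, and let $C:=E\cap\{\|G\|_{\Y^t}>z\}$. Suppose that $\gamma(C)=\overline\Phi(u)>0$, so that $u\ge R$. By \eqref{eq:inradius} we have $C+v\mathcal K\subset\{G^*>z\}$. Hence (F1) yields
\[
 \gamma(G^*>z)\ge\overline\Phi(u-v)=\int_u^\infty e^{vy-v^2/2}\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy\ge e^{vR-v^2/2}\gamma(C).
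\]
The resulting inequality is trivial if $\gamma(C)=0$. Integrate it against $qz^{q-1}dz$ and let $v\uparrow w$.
\end{proof}

To see that both estimates are sharp, fix $w'>w$. There is a linear combination $Z$ of finitely many coordinates which is standard normal under $\gamma$ and satisfies $|Z(h)|\le w'$ on $B_r$. For $\chi=2$ take $Z(x)=x_1$. For $\chi=1$ take
\[
 Z(x)=\Big(\sum_{j\le D}b_j^2\Big)^{-1/2}\sum_{j\le D}x_j
\]
with $D$ large. For $R\ge1$ define the entire functional
\begin{equation}\label{eq:bump}
 g_R:=\exp\Big(\frac{RZ-R^2/2-Rw'}{q}-\frac{R^{3/4}}2\big((Z-R)^2+w'^2\big)\Big).
\end{equation}

\begin{proposition}[Lower bound]\label{prop:bump}
Let $2\le p\le q\le\infty$ and $p<\infty$. As $R\to\infty$:
\begin{enumerate}
\item $\|g_R^*\|_q\le1$;
\item $\|g_R\|_p\ge\exp\big(-\frac{R^2}2(\frac1p-\frac1q)-\frac{w'R}q-O(R^{3/4})\big)$;
\item $0<g_R(x)\le\exp(R^2-R^{9/4}/2)$ for all $x\in\X$ with $Z(x)\le R-R^{3/4}$;
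\item $\|g_R\|_2^2\le\exp\big(-\frac{R^2}2(1-\frac2q)+R^{5/4}\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For real $u$ and complex $z$ with $|z|\le w'$ we have ${\rm Re}\,(u+z)^2\ge-w'^2$. Therefore
\begin{equation}\label{eq:env}
 g_R^*\le\exp\big((RZ-R^2/2)/q\big),
\end{equation}
and (i) follows from $\E e^{RZ-R^2/2}=1$. The event $\{R\le Z\le R+1/R\}$ has probability $\gtrsim R^{-1}e^{-R^2/2}$. On this event $\log g_R\ge R^2/(2q)-w'R/q-O(R^{3/4})$, which gives (ii). Item (iii) is immediate from \eqref{eq:bump}. For (iv), substitute $Z=R+u$ to obtain
\[
 \|g_R\|_2^2\le e^{R^2/q-R^2/2}\int e^{-(1-2/q)Ru-R^{3/4}u^2}\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du .
\]
The first exponent under the integral is at most $R^{5/4}/4$.
\end{proof}

\section{Information-Theoretic Lower Bounds}\label{sec:lower}

We prove two lower bounds, one from the bulk of $\gamma$ and one from its tail. Together they give all the lower bounds in Theorem~\ref{thm:main}.

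\subsection{Lower Bounds from the Bulk}

A Gaussian prior lets us treat the three models at once.

\begin{lemma}\label{lem:prior}
Let $M=M_n\to\infty$ and $\epsilon=\epsilon_n>0$. For each $n$ let $F_1,\dots,F_M$ be continuous operators such that $G_\omega:=\sum_k\omega_kF_k$ satisfies
\[
 c\epsilon|\omega|\le\|G_\omega\|_2\le C\epsilon|\omega|,\qquad\omega\in\R^M,
\]
with fixed $c,C>0$. For $\omega\sim N(0,I_M)$, suppose that $G_\omega\in\GG^{s,t}_q$ with probability tending to one. In models {\rm(W)} and {\rm(R)} assume $n\epsilon^2\to0$. In model {\rm(E)} assume that $M\ge2n$ and that all $F_k$ take values in $\R\phi_1$. Then $\Risk\gtrsim\epsilon\sqrt M$ for large $n$.
\end{lemma}

\begin{proof}
Give $\omega$ the prior $N(0,I_M)$. The posterior is Gaussian. In (W) and (R) its covariance is $(I+\Gamma)^{-1}$, where
\[
 \Gamma_{kl}=n\sigma^{-2}\langle F_k,F_l\rangle_{L^2(\gamma,\Y)}\qquad\text{and}\qquad\Gamma_{kl}=\sigma^{-2}\sum_i\langle F_k(X_i),F_l(X_i)\rangle_\Y,
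\]
respectively. In both cases $\E\,{\rm tr}\,\Gamma\le C^2nM\epsilon^2/\sigma^2=o(M)$. In (E) the covariance is an orthogonal projection of rank at least $M-n$. So in every model, with probability tending to one, at least $M/2$ eigenvalues of the posterior covariance are at least $1/2$. On this event, Anderson's inequality bounds the posterior mass of any ball of radius $\sqrt M/4$ by the probability that a chi-squared variable with $\lceil M/2\rceil$ degrees of freedom is at most $M/8$. This probability tends to zero.

For any estimator $\widehat G$, the set $\{\omega:\|\widehat G-G_\omega\|_2\le c\epsilon\sqrt M/8\}$ lies in such a ball. Thus, with joint probability tending to one, $G_\omega\in\GG^{s,t}_q$ and $\|\widehat G-G_\omega\|_p\ge\|\widehat G-G_\omega\|_2>c\epsilon\sqrt M/8$.
\end{proof}

The next family is bounded on the $\ell^2$-strip, so it serves for all $\chi$ and $q$. Fix $k\in\N$. For $N\in\N$ let $I_l:=\{lN+1,\dots,(l+1)N\}$ and $I:=I_1\cup\dots\cup I_k$, and put
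\begin{equation}\label{eq:multi}
 G_\omega(x):=c_0N^{-1/2}\exp\Big(-\sum_{j\in I}x_j^2\Big)\sum_{\mathbf j\in I_1\times\dots\times I_k}\omega_{\mathbf j}\,x_{j_1}\cdots x_{j_k}\,\phi_1 .
\end{equation}

\begin{lemma}\label{lem:multi}
There is $c_0=c_0(k,r,L)>0$ such that, for standard normal $\omega$, we have $\sup_xG_\omega^*(x)\le L$ with probability tending to one as $N\to\infty$. Moreover $\|G_\omega\|_2\asymp N^{-sk-1/2}|\omega|$ for every $\omega$.
\end{lemma}

\begin{proof}
View $\omega$ as a $k$-linear form on $(\R^N)^k$. Its value at fixed unit vectors is standard normal. Its norm is at most twice its largest absolute value on a product of $1/(2k)$-nets of the sphere, and each net has at most $(1+4k)^N$ points. By a union bound, the norm is at most $C_k\sqrt N$ with probability tending to one. Passing to complex arguments costs a factor $2^k$.

Let $z\in\X+B_r$ and $u^2:=\sum_{j\in I}|z_j|^2$. Since $\sum_j({\rm Im}\,z_j)^2<r^2$, we have $|\exp(-\sum_{j\in I}z_j^2)|\le e^{2r^2-u^2}$. Hence
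\[
 \|G_\omega(z)\|_{\Y^t}\le c_02^kC_ke^{2r^2}u^ke^{-u^2},
\]
which is at most $L$ for small $c_0$.

The functions $x_{j_1}\cdots x_{j_k}\exp(-\sum_{j\in I}x_j^2)$ are orthogonal in $L^2(\gamma)$ by parity. Their squared norms are
\[
 \prod_{l\le k}\frac{b_{j_l}^2}{1+4b_{j_l}^2}\ \prod_{j\in I}(1+4b_j^2)^{-1/2}\asymp N^{-2sk},
\]
because $\sum_jb_j^2<\infty$.
\end{proof}

\begin{theorem}\label{thm:bulk}
Under the assumptions of Theorem~\ref{thm:main}, $\Risk\ge n^{-\varrho-o(1)}$ in each of the three models.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:prior} to \eqref{eq:multi}, with $M=N^k$ and $\epsilon=M^{-s'}$, where $s':=s+1/(2k)$. In (E) take $2n\le M\lesssim n$. In (W) and (R) take $M\asymp n^{1/(2s')}\log n$. The lemma gives $\Risk\gtrsim M^{-(s'-1/2)}$. Since $k$ is arbitrary, we obtain the exponent $s-1/2$ in (E), and the exponent $(s-1/2)/(2s)$ in (W) and (R).

If $\Y$ is infinite-dimensional, we also use constant operators in (W) and (R), as in \cite{HWZ}. Take $F_j:=\epsilon\phi_j$ for $j\le M$, where $\epsilon:=\frac L2M^{-t-1/2}$ and $M\asymp n^{1/(2t+1)}\log n$. Then $\|G_\omega\|_{\Y^t}\le L|\omega|/(2\sqrt M)\le L$ with probability tending to one. Hence $\Risk\gtrsim M^{-t}=n^{-t/(2t+1)-o(1)}$. The smaller of the two exponents is $\kappa/(2\kappa+1)$.
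\end{proof}

\subsection{Lower Bounds from the Tail}

\begin{theorem}\label{thm:tail}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\theta<\infty$. If $p<q$, then $\Risk\ge n^{-\theta(1/p-1/q)-o(1)}$. If $p=q$, then $\Risk\ge\exp(-(w/p+o(1))\sqrt{2\theta\log n})$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$ and $w'>w$, and put
\[
 R^2:=2(1+\delta)\theta\log n,\qquad G_\pm:=\pm\tfrac L2g_R\phi_1 .
\]
These operators belong to the class by Proposition~\ref{prop:bump}(i). We show that $\Risk\gtrsim\|g_R\|_p$ for large $n$. The theorem then follows from Proposition~\ref{prop:bump}(ii) by letting $\delta\downarrow0$ and $w'\downarrow w$.

Every value of an estimator is at $L^p$-distance at least $\|G_+\|_p$ from one of $G_\pm$. Hence, for any two laws $P_\pm$ of the data,
\begin{equation}\label{eq:twopoint}
 \max_\pm P_\pm\big(\|\widehat G-G_\pm\|_p\ge\|G_+\|_p\big)\ge\tfrac12\big(1-{\rm TV}(P_+,P_-)\big).
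\end{equation}

\emph{Model {\rm(W)}.} Proposition~\ref{prop:bump}(iv) gives $n\|g_R\|_2^2\le n^{-\delta+o(1)}$. So the total variation distance between the laws under $G_+$ and $G_-$ tends to zero, and \eqref{eq:twopoint} applies.

\emph{Model {\rm(R)}.} With probability tending to one, $\max_iZ(X_i)\le\sqrt{2\log n}\le R-R^{3/4}$. On this event, Proposition~\ref{prop:bump}(iii) gives
\begin{equation}\label{eq:invisible}
 \sum_{i\le n}g_R(X_i)^2=O(n^{-\infty}).
\end{equation}
Given the design, the two laws are Gaussian shifts whose Kullback--Leibler divergence is a constant multiple of this sum. Their total variation distance therefore tends to zero.

\emph{Model {\rm(E)}.} A single exact value would reveal the sign of $G_\pm$, so we hide it behind a small random operator. Let $G_\omega$ be given by \eqref{eq:multi} with $k=1$, $N=4n$ and standard normal $\omega$. Let $P_\pm$ be the law of the data generated by $G_\pm+n^{-1}G_\omega$, averaged over $\omega$. Given the design, the $\phi_1$-coefficients of the $Y_i$ are Gaussian with mean $\pm\frac L2(g_R(X_i))_{i\le n}$ and covariance
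\[
 \Sigma=c_0^2n^{-2}N^{-1}\,\mathbf D\mathbf Y\mathbf B^2\mathbf Y^\top\mathbf D .
\]
Here $\mathbf Y=(y_j(X_i))_{i\le n,\,j\in I}$, $\mathbf B={\rm diag}(b_j)_{j\in I}$, and $\mathbf D$ is diagonal with entries $\exp(-\sum_{j\in I}x_j(X_i)^2)$. On the event in (F4),
\[
 \sum_{j\in I}x_j(X_i)^2\le16nN^{-2s}\le4\qquad\text{for all }i.
\]
Thus the smallest eigenvalue of $\Sigma$ is at least $n^{-C}$ for a fixed $C$. Together with \eqref{eq:invisible}, this shows that ${\rm TV}(P_+,P_-)\to0$.

By Lemma~\ref{lem:multi}, $\sup_xG_\omega^*(x)\le L$ with probability tending to one. In that case $G_\pm+n^{-1}G_\omega\in\GG^{s,t}_q$ for $n\ge2$, and $\|n^{-1}G_\omega\|_p\lesssim1/n$. This is $o(\|G_+\|_p)$, because $\|G_+\|_p\ge n^{-(1+\delta)/2-o(1)}$. The claim again follows from \eqref{eq:twopoint}.
\end{proof}

\subsection{Non-Equivalence of Random Design and White Noise}

Let $P^{\rm R}_G$ and $P^{\rm W}_G$ be the laws of the data in the two noisy models, with the same $n$ and $\sigma$. The deficiency of (R) with respect to (W) is
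\[
 \Delta_n:=\inf_{\mathsf K}\ \sup_{G\in\GG^{s,t}_q}{\rm TV}(\mathsf KP^{\rm R}_G,P^{\rm W}_G),
\]
where the infimum runs over Markov kernels. Asymptotic equivalence would require $\Delta_n\to0$.

\begin{theorem}\label{thm:lecam}
Let $\chi\in\{1,2\}$, $s>1/\chi$, $t,r,L,\sigma>0$ and $2\le q<\infty$. Then $\Delta_n\to1$.
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $(1+\delta)(1-2/q)<1$ and let $R^2:=2(1+\delta)\log n$. Fix $J\in\N$ and put $G_l:=(l/J)Lg_R\phi_1$ for $1\le l\le J$. Proposition~\ref{prop:bump}(ii) with $p=2$ gives $n\|g_R\|_2^2\to\infty$. So the statistic $\mathbb Y(g_R\phi_1)$ provides disjoint events $E_l$ with $P^{\rm W}_{G_l}(E_l)\to1$.

By \eqref{eq:invisible}, ${\rm TV}(P^{\rm R}_{G_l},P^{\rm R}_0)\to0$ for each $l$. For every kernel $\mathsf K$, some $E_l$ has mass at most $1/J$ under $\mathsf KP^{\rm R}_0$. Hence $\Delta_n\ge1-1/J-o(1)$, and $J$ is arbitrary.
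\end{proof}

\section{Upper Bounds for Projection Estimators}

\subsection{A Global Estimator}

In model (W), let $(e_k)$ be an orthonormal basis of $V_M$ and put $\widehat G:=\sum_k\mathbb Y(e_k)e_k$. By \eqref{eq:trunc},
\[
 \sup_{G\in\GG^{s,t}_2}\E_G\|\widehat G-G\|_2^2\lesssim M^{-2\kappa'}+\frac{M(1+\log M)}n .
\]
Take $M=\lceil n^{1/(2\kappa'+1)}\rceil$ and let $\lambda\uparrow s-1/2$. Together with Theorem~\ref{thm:bulk}, this proves Theorem~\ref{thm:main}(iii).

\begin{remark}
The definition in \cite[Chapter~4]{DNSZ} imposes the envelope bound, with $\chi=1$ and $q=2$, on all sections $G(\sum_{j\le N}x_j\psi_j)$, and asks that these converge to $G$ in $L^2$. The gap between the models is present for that class too. Indeed, Proposition~\ref{prop:hermite} applies to the sections and passes to the limit by Fatou's lemma. The operators of Section~\ref{sec:lower} depend on finitely many coordinates, and their sections satisfy the same envelope bounds. For the bounded operators this is clear. For $g_R$ it follows from \eqref{eq:env}, because a section of $Z$ is centred normal with variance at most one.
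\end{remark}

\subsection{Local Estimators}

From now on $\theta<\infty$. We define the effective sample size of a cell by
\[
 n_A:=n\gamma(A)^{1/\theta}.
\]

\begin{proposition}\label{prop:cell}
Fix $0<\varrho'<\varrho$, $\delta\in(0,1)$ and $p\in[2,\infty)$. In each model, and for every cell with $n_A\ge n^\delta$, there is an estimator $\widehat G_A$ such that, uniformly in $A$ and $G\in\GG^{s,t}_q$,
\[
 \E_G\|\widehat G_A-G\|_{p,A}\le n^{o(1)}h_An_A^{-\varrho'} .
\]
\end{proposition}

\begin{proof}
\emph{Models {\rm(W)} and {\rm(R)}.} Choose $\lambda$ with $\kappa'/(2\kappa'+1)\ge\varrho'$ and let $M:=\lceil n_A^{1/(2\kappa'+1)}\rceil$. Let $(e_k)$ be an orthonormal basis of $V_{A,M}$ in $L^2(\gamma_A,\Y)$. Put $\widehat G_A:=\sum_k\widehat c_ke_k$, where
\[
 \widehat c_k:=\frac{\mathbb Y(\one_Ae_k)}{\gamma(A)}\quad\text{in (W)},\qquad
 \widehat c_k:=\frac1{n\gamma(A)}\sum_{i\le n}\one_A(X_i)\langle Y_i,e_k(X_i)\rangle_\Y\quad\text{in (R)}.
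\]
These are unbiased estimators of the coefficients of $P^VG$. In (W) their variance is $\sigma^2/(n\gamma(A))$, which equals $(\sigma/L)^2h_A^2/n_A$. In (R), Lemma~\ref{lem:local}(i) and $h_A\ge L$ show that it is $\lesssim(\sigma^2+h_A^2)/(n\gamma(A))\lesssim h_A^2/n_A$. By parts (ii) and (iii) of the lemma,
\[
 \E_G\|\widehat G_A-G\|_{p,A}\le n^{o(1)}h_A\big(M^{-\kappa'}+\sqrt{M/n_A}\,\big)\le n^{o(1)}h_An_A^{-\varrho'}.
\]

\emph{Model {\rm(E)}.} Choose $\lambda\in(\varrho',s-1/2)$ and put
\[
 M:=\lceil n_A^{\varrho'/\lambda}\rceil,\qquad c:=\delta(1-\varrho'/\lambda),\qquad J:=\lceil4\lambda/c\rceil .
\]
Then $M/n_A\le2n^{-c}$. Split the sample into $J$ batches of size $n':=\lfloor n/J\rfloor$. With an orthonormal basis $(u_k)$ of $U_{A,M}$ in $L^2(\gamma_A)$, define
\[
 \widehat P_lf:=\sum_ku_k\,\frac1{n'\gamma(A)}\sum_{i\in\text{batch }l}\one_A(X_i)u_k(X_i)f(X_i).
\]
For fixed $f$ this is unbiased for $P^Uf$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:local}(ii) give
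\begin{equation}\label{eq:mc}
 \E\|\widehat P_lf-P^Uf\|_{2,A}^2\le\frac1{n'\gamma(A)}\sum_k\|u_k\|_{4,A}^2\|f\|_{4,A}^2\le n^{-c+o(1)}\|f\|_{4,A}^2 .
\end{equation}
Set $\widehat G^{(0)}:=0$ and $\widehat G^{(l)}:=\widehat G^{(l-1)}+\widehat P_l(G-\widehat G^{(l-1)})$. These can be computed from exact data, and
\[
 \widehat G^{(l)}-P^UG=(\widehat P_l-P^U)(G-\widehat G^{(l-1)}).
\]
Let $\mathsf e_l:=\E\|\widehat G^{(l)}-P^UG\|_{2,A}^2$. Condition on the earlier batches, and apply \eqref{eq:mc} and Lemma~\ref{lem:local}(ii),(iii) with exponent $4$. For large $n$ this gives
\[
 \mathsf e_l\le n^{-c/2}\big(h_A^2M^{-2\lambda}+\mathsf e_{l-1}\big).
\]
Since $\mathsf e_0\lesssim h_A^2$ and $n^{-cJ/2}\le M^{-2\lambda}$, we get $\mathsf e_J\lesssim h_A^2M^{-2\lambda}$. By Lemma~\ref{lem:local}(ii),(iii) with exponent $p$, the estimator $\widehat G_A:=\widehat G^{(J)}$ has the required property.
\end{proof}

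\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
The lower bounds are Theorems~\ref{thm:bulk} and~\ref{thm:tail}. For the upper bounds, fix $0<\varrho'<\varrho$ and $\delta\in(0,1)$. Let $\widehat G:=\widehat G_A$ on each cell with $n_A\ge n^\delta$, and let $\widehat G:=0$ on the remaining set $E$. A discarded cell has measure less than $n^{-\theta(1-\delta)}$, and there are $n^{o(1)}$ cells. Hence
\begin{equation}\label{eq:E}
 \gamma(E)\le n^{-\theta(1-\delta)+o(1)} .
\end{equation}
For a retained cell write $\gamma(A)=n^{-\theta u}$ with $0\le u\le1-\delta$, so that $n_A=n^{1-u}$. The triangle inequality and Proposition~\ref{prop:cell} yield
\begin{align}
 \E_G\|\widehat G-G\|_p&\le\|G\one_E\|_p+\sum_{A\text{ retained}}\gamma(A)^{1/p}\,\E_G\|\widehat G_A-G\|_{p,A}\nonumber\\
 &\le\|G\one_E\|_p+n^{o(1)}\max_{0\le u\le1-\delta}n^{-u\theta(1/p-1/q)-(1-u)\varrho'} .\label{eq:final}
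\end{align}

Let $p<q$. The maximum in \eqref{eq:final} is at most $n^{-\min\{\varrho',\,\theta(1/p-1/q)\}}$. By Proposition~\ref{prop:rare} and \eqref{eq:E}, the first term is at most $n^{-(1-\delta)\theta(1/p-1/q)+o(1)}$.

Let $p=q$. The maximum equals $n^{-\delta\varrho'}$. By \eqref{eq:E}, $\gamma(E)\le\overline\Phi(R)$ for some $R=(1+o(1))\sqrt{2\theta(1-\delta)\log n}$. By Proposition~\ref{prop:rare}, the first term is $\lesssim e^{-wR/p}$, and this bound dominates the second term.

In both cases the claim follows by letting $\delta\downarrow0$ and $\varrho'\uparrow\varrho$.
\end{proof}

\section{Application to Log-Normal Elliptic PDEs}

On the torus $\mathbb T^D$ consider
\[
 -\nabla\cdot(e^x\nabla u)=f,\qquad\int u=0,
\]
with a nonzero source $f\in H^{-1}(\mathbb T^D)$ of mean zero. Let $\X=H^{s_0}(\mathbb T^D)$ with $s_0>D/2$, and $\Y=H^{t_0}(\mathbb T^D)$ with $0\le t_0<1$. We use the normalized real Fourier bases, ordered by frequency. Then $\Y^t=H^1(\mathbb T^D)$ for $t=(1-t_0)/D$, with equivalent norms.

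\paragraph{A fixed equation.}
Choose $r$ so small that $|h|_2<r$ implies $\|h\|_{L^\infty}<1$. For real $x$ and such $h$ we have ${\rm Re}\,e^{x+h}\ge e^{-\|x\|_{L^\infty}-1}\cos1$. By the Lax--Milgram lemma and the holomorphy of operator inversion, the solution map $G_0:x\mapsto u$ is holomorphic on the $\ell^2$-strip, and $G_0^*(x)\lesssim e^{\|x\|_{L^\infty}}$. Fernique's theorem \cite{Bog} then gives $G_0\in\GG^{s,t}_q(r,L_q)$, with $\chi=2$ and some $L_q<\infty$, for every $s>1/2$ and every finite $q$.

Consequently, for each $p\in[2,\infty)$ and $\tau>0$, and in each of the three models, the estimator of Section~5 with $q$ large satisfies
\[
 \E_{G_0}\|\widehat G-G_0\|_p\lesssim n^{-\min\{\varrho,\,1/p\}+\tau}.
\]
For a bounded linear quantity of interest, the same bound holds with $\kappa=s-1/2$. Theorem~\ref{thm:main} with $q=\infty$ shows that no integrability assumption on the envelope can improve these exponents over the class. We do not claim that they are optimal for this particular operator.

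\paragraph{An unknown amplitude.}
The curse of sample complexity in $\GG^{s,t}_2$ already occurs among log-normal solution operators. Take the spatially constant coefficient $e^{-\beta x_1}$ and the source $\pm e^{-\beta^2-\beta r}f$, where $\beta>0$ and the sign are unknown. Normalize $f$ so that $u_0:=(-\Delta)^{-1}f$ has $\Y^t$-norm $L$. The solution maps are
\[
 G_{\beta,\pm}(x)=\pm e^{\beta x_1-\beta^2-\beta r}u_0 .
\]
Since $\|e^{\beta x_1}\|_2=e^{\beta^2}$, they all lie in $\GG^{s,t}_2(r,L)$, and $\|G_{\beta,\pm}\|_2\asymp e^{-\beta r}$. Take $\beta=2\sqrt{2\log n}$. With probability tending to one, all design points satisfy $x_1\le\sqrt{2\log n}$, and then $\|G_{\beta,\pm}(X_i)\|_\Y\lesssim n^{-4}$ for all $i$. By \eqref{eq:twopoint}, the minimax $L^2$-risk over this family in model (R) is $\gtrsim\exp(-2r\sqrt{2\log n})$.

\section{Conclusion and Further Directions}

On Gaussian spaces, the minimax risk for holomorphic operators is governed by the larger of two terms. In the noisy models the bulk term has the same exponent as on the cube. The tail term depends on the loss, on the integrability of the envelope, and on the observation model. For $L^2$-loss it never determines the white noise exponent, but it determines the rate under random design whenever $q<4\kappa+2$.

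Several questions remain. We have not identified the $o(1)$ terms in Theorem~\ref{thm:main}. Theorem~\ref{thm:lecam} does not cover $q=\infty$, and it says nothing about equivalence for the uniform design of \cite{HWZ}. Finally, our lower bounds concern samples drawn from $\gamma$, and we have not determined the rates for freely chosen inputs.

\appendix
\section{Proofs from Section~\ref{sec:class}}\label{app}

Cauchy's estimates are used below in the norm of $\Y^t_\CC$. They follow by applying the usual estimates to finitely many output coordinates and passing to the limit.

\subsection{Proof of Proposition~\ref{prop:hermite}}

Choose $\alpha\in(1/s,\chi)$ with $2/\alpha-1\ge2\lambda$, and let $\vartheta:=\alpha/(2-\alpha)$. By dominated convergence there is $k\in\N$ with
\begin{equation}\label{eq:k}
 \sum_{i\ge k}\Big(\frac{i!}{(i-k)!}\Big)^{-\vartheta}\le1 .
\end{equation}
Let $\mathcal F_k:=\{\mu\in\mathcal F:\max_j\mu_j\le k\}$, and let $\partial^\mu$ denote derivatives in the variables $y_j$.

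For $0\ne\mu\in\mathcal F_k$ consider the open polydisc, in the variables $y_j$ with $\mu_j>0$, whose radii are $r(\mu_j/|\mu|)^{1/\chi}/b_j$. It corresponds to a subset of $B_r$. Cauchy's estimate, together with $\mu!\le k^{|\mu|}$ and $|\mu|^{|\mu|}\le e^{|\mu|}|\mu|!$, gives
\[
 \|\partial^\mu G(x)\|_{\Y^t}\le a_\mu G^*(x),\qquad a_\mu:=(|\mu|!)^{1/\chi}(ek/r)^{|\mu|}b^\mu .
\]
This also holds for $\mu=0$. In particular, all these derivatives are square integrable. Gaussian integration by parts and Parseval's identity now yield
\begin{equation}\label{eq:sob}
 \sum_{\nu\ge\mu}\frac{\nu!}{(\nu-\mu)!}\|G_\nu\|_{\Y^t}^2\le a_\mu^2L^2,\qquad\mu\in\mathcal F_k .
\end{equation}
By the multinomial theorem and $\mu!\le k^{|\mu|}$,
\[
 S:=\sum_{\mu\in\mathcal F_k}a_\mu^\alpha\le\sum_{m\ge0}(m!)^{\alpha/\chi-1}\Big(k(ek/r)^\alpha\sum_jb_j^\alpha\Big)^m .
\]
This is finite, because $\alpha s>1$ and $\alpha<\chi$.

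For $\nu\in\mathcal F$ let $\mu_j:=\min\{\nu_j,k\}$ and $\beta_\nu:=a_\mu^{\alpha-2}\,\nu!/(\nu-\mu)!$. Group the indices $\nu$ according to $\mu$. Then \eqref{eq:sob} and \eqref{eq:k} give, respectively,
\[
 \sum_\nu\beta_\nu\|G_\nu\|_{\Y^t}^2\le SL^2,\qquad\sum_\nu\beta_\nu^{-\vartheta}\le S .
\]
Enumerate $\mathcal F$ so that $\beta_{\nu_i}$ is nondecreasing. The second inequality gives $\beta_{\nu_i}\ge(i/S)^{1/\vartheta}$. Since $1/\vartheta=2/\alpha-1\ge2\lambda$, the first inequality proves the proposition. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Recall \eqref{eq:param} and put $m:=\lceil T/\sqrt{\log T}\rceil$. For each fixed $C\ge1$, both $C^m$ and $T^{Cd}$ are $n^{o(1)}$. For each fixed $c>0$, $T^{-cm}=O(n^{-\infty})$.

\paragraph{The cells.}
There are at most $(2T^3)^d=n^{o(1)}$ cells. For both values of $\chi$, the variable $|x_{>d}|_\chi$ has mean $\lesssim d^{-a}$, and it is Lipschitz in $y$ for the $\ell^2$-norm with constant $\lesssim d^{-1/2-a}$. Since $d^{1+a}\ge T\ge m$ for large $n$, Gaussian concentration gives
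\begin{equation}\label{eq:conc}
 \gamma(|x_{>d}|_\chi>\eta)\le e^{-cTd^{a/2}}=O(n^{-\infty}),\qquad
 \big\||x_{>d}|_\chi\big\|_{2m}\lesssim d^{-a}+\sqrt m\,d^{-1/2-a}\to0 .
\end{equation}
Also $\gamma(\max_{j\le d}|y_j|>T-1)=O(n^{-\infty})$. This proves the statement about the union of the cells.

\paragraph{Taylor expansion.}
Fix a cell $A$ with cube $Q$. Let $x_A\in\X$ be the point whose first $d$ variables $y_j$ are those of the centre of $Q$, and whose other coordinates vanish. For $x\in A$ we have $|x-x_A|_\chi\le dT^{-2}+\eta$. For large $n$ this is at most $\frac r2T^{-c}$, with a fixed $c>0$.

Since $\|G^*\|_q\le L$, some point of $A$ satisfies $G^*\le h_A$. It follows that
\[
 \|G(x_A+h)\|_{\Y^t}\le h_A\qquad\text{for all }h\in\X_\CC\text{ with }|h|_\chi\le r/2,
\]
which proves (i). Let $P_k$ be the $k$-homogeneous Taylor polynomial of $G$ at $x_A$. Cauchy's estimate on complex lines gives $\|P_k(h)\|_{\Y^t}\le h_A(2|h|_\chi/r)^k$. Hence
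\begin{equation}\label{eq:taylor}
 \sup_{x\in A}\Big\|G(x)-\sum_{k<m}P_k(x-x_A)\Big\|_{\Y^t}\le2h_AT^{-cm}=h_A\,O(n^{-\infty}).
\end{equation}

\paragraph{Rescaling.}
Let $\mathsf S$ multiply the first $d$ coordinates by $T^{-2}$ and fix the others. Put $\widetilde G(x):=\sum_{k<m}P_k(\mathsf Sx)$. By \eqref{eq:conc},
\[
 \big\||\mathsf Sx|_\chi\big\|_{2m}\le dT^{-2}\sqrt{2m}+o(1)\le r/8
\]
for large $n$. The envelope of $\widetilde G$ for the radius $r/8$ is at most $h_A\sum_{k<m}(2|\mathsf Sx|_\chi/r+1/4)^k$. Its $L^2$-norm is therefore at most $h_A\sum_k2^{-k}$, and so $\widetilde G\in\GG^{s,t}_2(r/8,2h_A)$.

The map $\widetilde G$ is a continuous polynomial of degree less than $m$. Its Hermite expansion thus has degree less than $m$, and so does every truncation. We apply \eqref{eq:trunc} with radius $r/8$, followed by (F2):
\begin{equation}\label{eq:scaled}
 \|\widetilde G-\widetilde G^U_M\|_p\le n^{o(1)}h_AM^{-\lambda},\qquad
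 \|\widetilde G-\widetilde G^V_M\|_p\le n^{o(1)}h_AM^{-\kappa'} .
\end{equation}

\paragraph{The local spaces.}
Take the spanning functions of $U_M$ and $V_M$ (for the radius $r/8$) that have degree less than $m$. Compose them with the affine map $\iota(x):=\mathsf S^{-1}(x-x_A)$, and let $U_{A,M}$ and $V_{A,M}$ be the resulting spans. These spaces do not depend on $G$. They consist of polynomials of degree less than $m$ in finitely many coordinates. Since $A$ is convex, $\gamma_A$ and its finite-dimensional marginals are log-concave. Thus (F3) proves (ii).

Under $\gamma_A$, the first $d$ variables $y_j$ of $\iota(x)$ take values in $[-\frac12,\frac12]^d$. Their joint density is at most $e$, because $\frac12\sum_{j\le d}y_j^2$ varies by at most $d/T\le1$ on $Q$. The remaining variables are independent of these, and by \eqref{eq:conc} their law is at most twice the Gaussian law. Hence the law of $\iota(x)$ under $\gamma_A$ is at most $6\cdot3^d\gamma=n^{o(1)}\gamma$.

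We have $\widetilde G(\iota(x))=\sum_{k<m}P_k(x-x_A)$. So \eqref{eq:taylor}, \eqref{eq:scaled} and $M\le n$ show that $v:=\widetilde G^U_M\circ\iota\in U_{A,M}\otimes\Y$ satisfies $\|G-v\|_{p,A}\le n^{o(1)}h_AM^{-\lambda}$. Finally, by (ii),
\[
 \|G-P^UG\|_{p,A}\le\|G-v\|_{p,A}+n^{o(1)}\|P^U(v-G)\|_{2,A}\le n^{o(1)}\|G-v\|_{p,A}.
\]
The same argument applies to $P^V$, and (iii) follows. \qed

\end{document}
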